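\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Markov-jump hyperbolic PDE-ODE systems without a nominal model]{Stabilization of Markov-jump hyperbolic PDE-ODE systems without a nominal model via Neural Operator-approximated gain kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n+1$ hyperbolic PDEs coupled with an ODE, whose coefficients all jump at random in a known compact set on which the speeds do not vanish. We combine backstepping, neural operator (NO) approximation of the gains, and least-squares identification into a boundary feedback. It uses exact measurements of the full state, but not the current mode, the list of modes, the transition rates, or a nominal value. If the ODE is stabilizable for all parameter values, the closed loop is exponentially stable in mean square, or in any prescribed moment, when the NO error and the conditional mean oscillation of the parameters are small. The modes may be far apart. If the ODE is fixed and stabilizable, or controllable for all parameter values, the closed loop is almost surely exponentially stable for every finite Markov chain with bounded rates, once the NO error is small in terms of the rate bound. Finally, we exhibit a three-mode system whose parameters are arbitrarily close in expectation to a nominal value and which no causal control stabilizes in mean square.
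\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the boundary stabilization of hyperbolic PDE-ODE systems with randomly jumping coefficients. Our aim is to remove the assumption that the coefficients stay near a nominal value known to the designer.

Hyperbolic systems with Markov jumps model transport under abruptly changing conditions, for instance on freeways \cite{ZP}. With constant coefficients, PDE-ODE systems of this type are stabilized by backstepping \cite{DBHK}. The gains solve kernel equations, and a neural operator \cite{CC,Lu} trained offline can replace the numerical solver \cite{BSK}.

For jumping coefficients, the usual approach is to design the controller for one nominal parameter $\alpha_0$ and to treat the true parameter $\alpha(t)$ as a perturbation \cite{APK,ZAY1,ZAY2}. The work closest to ours is that of Lyu, Biccari and Wang \cite{LBW}, on $3+1$ PDEs and a deterministic two-dimensional ODE. Their main result \cite[Theorem 5.1]{LBW} asserts that the NO-approximated nominal controller gives mean-square exponential stability if the NO error is small and
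\begin{equation}\label{eq:old}
\E|\alpha(t)-\alpha_0|\le\delta^*\qquad\text{for all }t\ge0 .
\end{equation}
More recently, a pathwise estimate was proved in \cite{ZCYL} for $2\times2$ systems with input delay, assuming that every mode is close to $\alpha_0$. Large variations are allowed in \cite{CHOS}, where the coefficients are known functions of time, and in the NO gain scheduling of \cite{ZEAY}, where the couplings are measured and Lipschitz in time.

Our design draws on adaptive control. Karafyllis, Kontorinaki and Krstic \cite{KKK} showed that a batch least-squares estimate of $d$ constant parameters changes at most $d$ times, with no excitation assumption. Such identifiers have been used for hyperbolic PDE-ODE systems with some unknown constant parameters \cite{WD,WK}. In finite dimension, Miller \cite{Mi} obtained adaptive exponential stability that tolerates parameter variations, and Fang and Loparo \cite{FL} related the controllability of the modes to almost sure stabilizability. Here the transport speeds are unknown and jump, so the identification error is an unbounded perturbation of the dynamics. We control its effect in a weak norm first, and recover the $L^2$ norm with a second backstepping transformation.

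Our contributions are the following. The dimensions are arbitrary, with one actuated PDE. The ODE matrices may be random, a case left open in \cite{LBW}. The full state is measured without noise.
\begin{itemize}
\item For stabilizable ODEs and small NO error, we prove exponential stability of any prescribed moment when the parameters have small conditional mean \emph{oscillation} (Theorem~\ref{thm:moment}). For a Markov chain with modes $\alpha_i$ and rates $\tau_{ij}$, it suffices that $\sum_j\tau_{ij}(t)|\alpha_j-\alpha_i|$ be uniformly small.
\item If the ODE is fixed and stabilizable, as in \cite{LBW}, or always controllable, we prove almost sure exponential stability with \emph{no smallness condition on the chain}. Only the NO error must be small, in terms of a bound on the rates (Theorem~\ref{thm:as}). In the controllable case we also give decay rates, and exact gains bring the state to zero in finite time almost surely (Theorem~\ref{thm:rates}).
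\item We show that \eqref{eq:old} does not imply mean-square stabilizability by any causal control, for any $\delta^*$ depending only on the modes, on $\alpha_0$ and on a bound for the rates (Theorem~\ref{thm:no}). So \cite[Theorem 5.1]{LBW} needs a further hypothesis. Sufficiently fast mixing of the chain is one (Corollary~\ref{cor:markov}).
\end{itemize}

Section~\ref{sec:problem} describes the system, and Section~\ref{sec:backstepping} treats frozen parameters. The controller is defined in Section~\ref{sec:NO} and analyzed in Section~\ref{sec:stability}. Section~\ref{sec:no} contains the counterexample, and Section~\ref{sec:conclusions} lists open problems.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm. We set $H=\R^q\times L^2(0,1;\R^{n+1})$, with inner product $\ip\cdot\cdot$, and $V=\R^q\times H^1(0,1;\R^{n+1})$, so that $V\subset H\subset V'$. The norms of $H$ and of $L^2(0,1)$ are written $\|\cdot\|$. For $y=(X,w,z)$, the vector of boundary values of $(w,z)$ at $x=0,1$ is $\tr y$.

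\section{Problem formulation}\label{sec:problem}

For $x\in[0,1]$ and $t\ge0$, consider
\begin{equation}\label{eq:plant}
\begin{cases}
\dot X=A(t)X+B(t)z(0,t),\\
w_t=-\Lambda(t)w_x+\Sigma^{++}(t)w+\Sigma^{+-}(t)z,\\
z_t=\mu(t)z_x+\Sigma^{-+}(t)w+\sigma(t)z,\\
w(0,t)=Q(t)z(0,t)+C(t)X(t),\\
z(1,t)=R(t)w(0,t)+\tilde R(t)w(1,t)+U(t).
\end{cases}
\end{equation}
Here $X\in\R^q$, $w\in\R^n$, $z\in\R$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The state is $y=(X,w,z)$, and $y(0)\in H$ is deterministic. Let $\Sigma$ be the matrix with blocks $\Sigma^{++},\Sigma^{+-},\Sigma^{-+},\sigma$, and collect all coefficients in
\[
\alpha(t)=(\Lambda,\mu,\Sigma,Q,R,\tilde R,A,B,C)(t)\in\R^d .
\]
The system of \cite{LBW} has $n=3$, $q=2$, $\tilde R=0$ and constant $A,B,C$. There $\Lambda,\mu,\sigma$ are called $\Lambda^+,\Lambda^-,\Sigma^{--}$.

The process $\alpha$ takes values in a compact set $\Omega\subset\R^d$ on which $0<\underline\lambda\le\lambda_i,\mu\le\overline\lambda$. We fix an integer $\ell>1/\underline\lambda$. The paths of $\alpha$ are right-continuous and piecewise constant, with finitely many jumps on bounded intervals, and $(\F_t)$ is its natural filtration. The main example is a \emph{Markov chain with rate bound $\tau^*$}. By this we mean a chain with finitely many modes $\alpha_i\in\Omega$, transition probabilities $P_{ij}(s,t)$, and rates satisfying $\sum_{j\ne i}\tau_{ij}(t)\le\tau^*$.

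The controller selects its gains from a nonempty compact \emph{design set} $\Omega_0\subset\Omega$. Our main interest is $\Omega_0=\Omega$, while $\Omega_0=\{\alpha_0\}$ gives the nominal design. We always assume:
\begin{itemize}
\item[(S)] The pair $(A,B)$ is stabilizable for every $a\in\Omega_0$.
\end{itemize}
We fix a continuous $F:\Omega_0\to\R^{1\times q}$ such that $A_F=A+BF$ is Hurwitz, for example the LQR gain with unit weights. Some results need more:
\begin{itemize}
\item[(C)] $\Omega_0=\Omega$, and in fixed orthonormal coordinates $X=(X_c,X_u)$ one has, for every $a\in\Omega$,
\[
A=\begin{pmatrix}A_c&A_{cu}\\0&A_u\end{pmatrix},\qquad B=\begin{pmatrix}B_c\\0\end{pmatrix},
\]
with $(A_c,B_c)$ controllable and $A_u$ a Hurwitz matrix independent of $a$.
\end{itemize}
With $\Omega_0=\Omega$, this holds if $(A,B)$ is fixed and stabilizable, by the Kalman decomposition. It also holds if all pairs $(A,B)$ are controllable, and then $X_u$ is absent.

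Solutions are understood path by path, along characteristics. They are continuous in $H$, have locally square-integrable traces, and satisfy the usual energy identities. The constants in the next two lemmas do not depend on the path of $\alpha$.

\begin{lemma}\label{lem:energy}
Let $U=R_1w(0,t)+R_2w(1,t)+\ip g{y(t)}+v(t)$, with $|R_1|+|R_2|+\|g\|\le m$ and $v\in L^2(0,T)$. Then \eqref{eq:plant} has a unique solution on $[0,T]$, and
\[
\sup_{[0,T]}\|y\|+\|\tr y\|_{L^2(0,T)}\le c(\Omega,m,T)\big(\|y(0)\|+\|v\|_{L^2(0,T)}\big).
\]
\end{lemma}

\begin{proof}
Between jumps, existence and uniqueness follow from the standard fixed-point argument along characteristics. For $b>0$ let
\[
E=|X|^2+\int_0^1\big((1+bx)|w|^2+(1+b(1-x))z^2\big)\,dx .
\]
Integration by parts gives, with $c$ independent of $b$,
\[
\dot E\le c_bE+c\,|\tr y|^2-(1+b)\underline\lambda\big(|w(1,t)|^2+z(0,t)^2\big).
\]
The boundary conditions give $|\tr y|^2\le c(|w(1,t)|^2+z(0,t)^2+E+v^2)$. For $b$ large we obtain $\dot E+|\tr y|^2\le c_b(E+v^2)$, and Gr\"onwall's inequality applies.
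\end{proof}

\begin{lemma}\label{lem:flush}
Let $u_t+D(t)u_x=\mathcal V(t)u+f$ on $(0,1)\times I$, where $I=(s,s+\ell)$. Assume that $D$ is diagonal and piecewise constant with entries in $[\underline\lambda,\overline\lambda]$, and that $\mathcal V$ is linear with $|\mathcal Vu(x)|\le m(|u(x)|+\int_0^x|u|)$. Put $\mathcal N=\|u(0,\cdot)\|_{L^2(I)}+\|f\|_{L^2((0,1)\times I)}$. Then, with $c=c(m,\ell,\underline\lambda,\overline\lambda)$,
\[
\|u(s+\ell)\|\le c\,\mathcal N,\qquad \|u(1,\cdot)\|_{L^2(I)}\le c\,(\|u(s)\|+\mathcal N).
\]
\end{lemma}

\begin{proof}
For $\nu\ge0$ let $E_\nu=\int_0^1e^{-\nu x}|u|^2dx$. Since $e^{-\nu x/2}\int_0^x|u|\le E_\nu^{1/2}$, we have
\[
\dot E_\nu+\underline\lambda e^{-\nu}|u(1,t)|^2\le(c-\nu\underline\lambda)E_\nu+\overline\lambda|u(0,t)|^2+\|f\|^2,
\]
with $c$ independent of $\nu$. Taking $\nu=0$ bounds both quantities by $c(\|u(s)\|+\mathcal N)$. If $\mathcal N=0$, then $\|u(s+\ell)\|^2\le e^{\nu+(c-\nu\underline\lambda)\ell}\|u(s)\|^2$, which tends to $0$ as $\nu\to\infty$. By linearity, $u(s+\ell)$ does not depend on $u(s)$.
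\end{proof}

\section{Backstepping controller design}\label{sec:backstepping}

For a frozen parameter $a\in\Omega_0$ we use the transformation of \cite{DBHK,LBW}:
\begin{equation}\label{eq:transf}
\rho=z-\mathcal P_ay,\qquad(\mathcal P_ay)(x)=\int_0^x\big(K(x,\xi)w(\xi)+N(x,\xi)z(\xi)\big)\,d\xi+\gamma(x)X .
\end{equation}
On $\mathcal T=\{0\le\xi\le x\le1\}$, and with the coefficients of $a$, the kernels solve
\begin{equation}\label{eq:kernel}
\begin{cases}
\mu K_x-K_\xi\Lambda=K(\Sigma^{++}-\sigma)+N\Sigma^{-+},& K(x,x)(\Lambda+\mu)=-\Sigma^{-+},\\
\mu(N_x+N_\xi)=K\Sigma^{+-},&\mu N(x,0)=K(x,0)\Lambda Q+\gamma(x)B,\\
\mu\gamma'=\gamma(A-\sigma)+K(x,0)\Lambda C,&\gamma(0)=F(a).
\end{cases}
\end{equation}
A scalar added to a matrix stands for a multiple of the identity. The signs of $N$ in \eqref{eq:transf} and of the term containing $C$ differ from those printed in \cite{LBW}; see the Appendix.

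\begin{lemma}\label{lem:kernel}
System \eqref{eq:kernel} has a unique $C^1$ solution. The kernels and their first derivatives in $(x,\xi)$ are continuous on $\Omega_0\times\mathcal T$.
\end{lemma}

\begin{proof}
Integration along characteristics turns \eqref{eq:kernel} into
\begin{align*}
K_i(x,\xi)&=-\frac{\Sigma_i^{-+}}{\mu+\lambda_i}+\int_0^{\frac{x-\xi}{\mu+\lambda_i}}\big[K(\Sigma^{++}-\sigma)+N\Sigma^{-+}\big]_i(x-\mu s,\xi+\lambda_is)\,ds,\\
\mu N(x,\xi)&=K(x-\xi,0)\Lambda Q+\gamma(x-\xi)B+\int_0^\xi K(x-s,\xi-s)\Sigma^{+-}\,ds,\\
\gamma(x)&=F+\mu^{-1}\int_0^x\big(\gamma(s)(A-\sigma)+K(s,0)\Lambda C\big)\,ds .
\end{align*}
Eliminating $N$ gives an equation $u=u_0+\mathcal Iu$ for $u=(K,\gamma)$, in the Banach space of functions with the stated regularity. Let $[u]=\sup_{\Omega_0\times\mathcal T}e^{-\nu x}|u|$, where $\nu\ge1$. The formulas give
\[
[\mathcal Iu]\le c\nu^{-1}[u],\qquad[\nabla\mathcal Iu]\le c[u]+c\nu^{-1}[\nabla u].
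\]
So $\mathcal I$ is a contraction for the norm $[u]+\nu^{-1/2}[\nabla u]$ when $\nu$ is large.
\end{proof}

Define the gain $g(a)\in V$ by $\ip{g(a)}y=(\mathcal P_ay)(1)$. The next lemma is the analogue of \cite[Lemma 5.1]{LBW} and is proved in the Appendix.

\begin{lemma}\label{lem:target}
Let $y$ solve \eqref{eq:plant} and let $a\in\Omega_0$. Then $\rho=z-\mathcal P_ay$ satisfies
\[
\rho_t=\mu(t)\rho_x+\sigma(t)\rho+f,\qquad\rho(0,t)=z(0,t)-F(a)X,\qquad\rho(1,t)=z(1,t)-\ip{g(a)}y,
\]
with $\|f(t)\|\le c\,|\alpha(t)-a|\,(\|y(t)\|+|z(0,t)|)$.
\end{lemma}

The control law for the frozen parameter $a$ is
\begin{equation}\label{eq:Ua}
U(t)=-Rw(0,t)-\tilde Rw(1,t)+\ip{g(a)}{y(t)}+\ip{h(a,t)}{y(0)} .
\end{equation}
We allow two choices of $h$. The first is $h=0$, which gives the usual backstepping law. The second requires (C) and is based on Artstein's reduction \cite{Ar}. Set
\[
Z_ay=X+\frac1\mu\int_0^1e^{(\sigma-A_F)x/\mu}B\,(z-\mathcal P_ay)(x)\,dx,\qquad B_1=e^{(\sigma-A_F)/\mu}B,
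\]
and $W=\int_0^1e^{-A_Fs}B_1B_1^\top e^{-A_F^\top s}ds$. The range of $W$ is the controllable subspace $\{X_u=0\}$, so its pseudoinverse $W^+$ is continuous in $a$. We define $h(a,t)\in H$ by
\begin{equation}\label{eq:h}
\ip{h(a,t)}y=-B_1^\top e^{-A_F^\top t}W^+Z_ay\quad(0\le t\le1),\qquad h(a,t)=0\quad(t>1).
\end{equation}
From now on, constants depend only on the \emph{design data} $(\Omega,\Omega_0,F,h)$ unless stated otherwise.

\begin{lemma}\label{lem:nominal}
There are $c_0,\eta>0$ such that, for $\alpha\equiv a\in\Omega_0$ and the control \eqref{eq:Ua},
\[
\|y(t)\|\le c_0e^{-\eta t}\|y(0)\|\qquad(t\ge0).
\]
Under \textup{(C)} and \eqref{eq:h}, also $\|y(t)\|\le c_0|X_u(0)|$ for $t\ge2\ell+1$.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:target} we have $f=0$ and $\rho(1,t)=\ip{h(a,t)}{y(0)}$. Hence $\rho=0$ for $t\ge\ell+1$. From then on $\dot X=A_FX$, which decays exponentially, uniformly on the compact set $\Omega_0$. Solving the Volterra equation $z=\mathcal P_ay$ gives $z(x)=\int_0^x\tilde K(x,\xi)w(\xi)d\xi+\tilde\gamma(x)X$, with uniformly bounded kernels. Also $w(0,t)=(QF+C)X$. Lemma~\ref{lem:flush} yields
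\begin{equation}\label{eq:slave}
\|y(t)\|\le c\sup_{[t-\ell,t]}|X|\qquad(t\ge2\ell+1).
\end{equation}
With Lemma~\ref{lem:energy} this proves the first claim.

For the second, suppose first that $X_u(0)=0$. Then $Z(t)=Z_ay(t)$ starts in the range of $W$, because this subspace contains $B$ and is $A_F$-invariant. An integration by parts gives $\dot Z=A_FZ+B_1\rho(1,t)$. Therefore
\[
Z(1)=e^{A_F}\big(Z(0)-WW^+Z(0)\big)=0 .
\]
So $X=Z=0$ for $t\ge\ell+1$, and $y=0$ for $t\ge2\ell+1$ by \eqref{eq:slave}. The general case follows by linearity from this and the first claim.
\end{proof}

\section{DeepONet approximation and selection of the gain kernels}\label{sec:NO}

By Lemma~\ref{lem:kernel} and Fubini's theorem, the components of $g$ and $h$ are continuous functions of $(a,t,x)\in\Omega_0\times[0,1]^2$. A DeepONet approximates a continuous operator on a compact set uniformly, to any accuracy \cite{CC,Lu}. So for every $\eps>0$ there are neural operators $\hat g,\hat h$, continuous in their arguments, with
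\begin{equation}\label{eq:eps}
\|\hat g(a)-g(a)\|+\|\hat h(a,t)-h(a,t)\|\le\eps\qquad(a\in\Omega_0,\ 0\le t\le1).
\end{equation}
We put $\hat h=0$ for $t>1$, and $\hat h\equiv0$ if $h\equiv0$. Nothing else about the networks is used. Throughout $0\le\eps\le1$, and $\eps=0$ means exact gains.

To decide at which $a$ to evaluate the networks, we write the plant as a linear regression. For $\phi=(\phi_X,\phi_w,\phi_z)\in V$ and $a\in\R^d$, let
\begin{align*}
\mathfrak a(a;y,\phi)={}&\phi_X\cdot(AX+Bz(0))+\big[\mu\phi_zz-\phi_w\cdot\Lambda w\big]_{x=0}^{x=1}\\
&+\int_0^1\big(\phi_w'\cdot\Lambda w-\mu\phi_z'z+(\phi_w,\phi_z)\cdot\Sigma(w,z)\big)\,dx .
\end{align*}
In the Hilbert space $\mathcal E=V'\times\R^n\times\R$, define
\begin{align*}
Y(t)&=\big(\dot y(t),\ w(0,t),\ z(1,t)-U(t)\big),\\
\Phi(t)a&=\big(\mathfrak a(a;y(t),\cdot),\ Qz(0,t)+CX(t),\ Rw(0,t)+\tilde Rw(1,t)\big),
\end{align*}
where the coefficients in the second line are those of $a$. Both are determined by the measured trajectory, and $\Phi(t)$ is linear in $a$. The weak form of \eqref{eq:plant} reads
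\begin{equation}\label{eq:regression}
Y(t)=\Phi(t)\alpha(t),\qquad\text{with}\quad\|\Phi(t)\|_{\R^d\to\mathcal E}\le c\,(\|y(t)\|+|\tr y(t)|).
\end{equation}

Fix integers $T\ge4\ell+1$ and $J\ge2d+1$, and let $L=JT$. We call $I_j=[jT,(j+1)T]$ a \emph{window} and $[kL,(k+1)L]$ a \emph{block}. The normalized residual on $I_j$ is
\[
r_j(a)=\frac{\|Y-\Phi a\|_{L^2(I_j;\mathcal E)}}{\|y(jT)\|},
\]
with $r_j=0$ if $y(jT)=0$. At time $jT$ we fit the earlier windows of the current block:
\begin{equation}\label{eq:LS}
\hat a_j\in\operatorname*{argmin}_{a\in\Omega_0}\ \sum_{i=kJ}^{j-1}r_i(a)^2,\qquad kJ\le j<(k+1)J .
\end{equation}
The objective is a quadratic polynomial in $d$ variables, equal to zero when $j=kJ$. We take the lexicographically smallest minimizer, which is a measurable choice. Let $R_j,\tilde R_j$ be the reflection coefficients of $\hat a_j$. The control on $I_j$ is
\begin{equation}\label{eq:U}
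U(t)=-R_jw(0,t)-\tilde R_jw(1,t)+\ip{\hat g(\hat a_j)}{y(t)}+\ip{\hat h(\hat a_j,t-jT)}{y(jT)} .
\end{equation}
By Lemma~\ref{lem:energy}, the closed loop has a unique global solution. It is adapted to $(\F_t)$, and it stays at zero if it vanishes at the start of a window.

\begin{remark}
For $\Omega_0=\{\alpha_0\}$ and $h=0$ there is nothing to identify, and \eqref{eq:U} is the static NO-approximated nominal law of \cite{LBW}, with the signs above.
\end{remark}

\section{Stability analysis under the NO-approximated control law}\label{sec:stability}

For a compact time interval $I$, let
\[
\Delta(I)=\min_{a\in\Omega_0}\ \sup_{s\in I}|\alpha(s)-a| .
\]
If $\Omega_0=\Omega$, this is at most the oscillation of $\alpha$ on $I$. If $\Omega_0=\{\alpha_0\}$, it is the largest distance to the nominal value.

The following statements concern the closed loop \eqref{eq:plant}, \eqref{eq:LS}, \eqref{eq:U}. The integers $T,J$ and the numbers $\omega,\delta_0>0$ are those of Lemma~\ref{lem:block} below, and depend only on the design data.

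\begin{theorem}\label{thm:moment}
Assume \textup{(S)}. Let $p>0$, $M\ge0$ and $\kappa>p\omega$. There are $\delta^*,\varsigma,\zeta>0$, depending only on $p,M,\kappa$ and the design data, with the following property. If $\eps\le\delta_0$, $\delta\le\delta^*$ and
\begin{equation}\label{eq:hyp}
\E\big[\Delta([t,t+1])\,\big|\,\F_s\big]\le\delta+Me^{-\kappa(t-s)}\qquad\text{for all }t\ge s\ge0,
\end{equation}
then $\E\|y(t)\|^p\le\varsigma e^{-\zeta t}\|y(0)\|^p$ for all $t\ge0$.
\end{theorem}

The process need not be Markov. When $M=0$, the number $\kappa$ plays no role.

\begin{corollary}\label{cor:markov}
Assume \textup{(S)}, let $\eps\le\delta_0$, and let $\alpha$ be a Markov chain with rate bound $\tau^*$. The conclusion of Theorem~\ref{thm:moment} holds in each of the following cases.
\begin{itemize}
\item[(a)] There are points $a_i\in\Omega_0$, one for each mode, such that for all $i$ and $t$
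\[
|\alpha_i-a_i|+\sum_{j\ne i}\tau_{ij}(t)\,|a_j-a_i|\le\delta^* .
\]
Here $\delta^*$ corresponds to $M=0$. It depends neither on $\tau^*$ nor on the number of modes.
\item[(b)] For some $\alpha_0\in\Omega_0$, $M_0\ge0$ and $\kappa>p\omega$, and for all $i,i'$ and $t\ge s\ge0$,
\[
\E|\alpha(t)-\alpha_0|\le\frac{\delta^*}{1+\tau^*},\qquad\sum_j|P_{ij}(s,t)-P_{i'j}(s,t)|\le M_0e^{-\kappa(t-s)} .
\]
Here $\delta^*$ corresponds to $M=M_0\operatorname{diam}\Omega$.
\end{itemize}
\end{corollary}

\begin{remark}
In (a), the choice $a_i=\alpha_0$ gives a small-mismatch condition of the type used in \cite{ZCYL}. For $\Omega_0=\Omega$, the choice $a_i=\alpha_i$ lets the chain move over all of $\Omega$, by rare large jumps or by more frequent small ones. Then $\sup_t\E|\alpha(t)-\alpha_0|$ need not be small for any $\alpha_0$. Case (b), with $p=2$, $\Omega_0=\{\alpha_0\}$ and $h=0$, is \cite[Theorem 5.1]{LBW} with an added mixing hypothesis.
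\end{remark}

\begin{theorem}\label{thm:as}
Assume \textup{(C)} and take $h$ as in \eqref{eq:h}. For every $\tau^*>0$ there are $\eps^*,p^*,\varsigma,\zeta>0$ such that, for $\eps\le\eps^*$ and every Markov chain in $\Omega$ with rate bound $\tau^*$,
\[
\E\|y(t)\|^{p^*}\le\varsigma e^{-\zeta t}\|y(0)\|^{p^*}\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\log\|y(t)\|}t\le-\frac\zeta{p^*}\quad\text{a.s.}
\]
\end{theorem}

\begin{theorem}\label{thm:rates}
Assume that $\Omega_0=\Omega$ and all pairs $(A,B)$ are controllable, and take $h$ as in \eqref{eq:h}. There is a constant $c$, depending only on the design data, such that the following hold.
\begin{itemize}
\item[(a)] If \eqref{eq:hyp} holds with $M=0$ and some $\delta>0$, then
\[
\limsup_{t\to\infty}\frac{\log\E\|y(t)\|^2}t\le c-\frac1{2L}\log\frac1{\delta+\eps}.
\]
\item[(b)] Let $\alpha$ be any Markov chain in $\Omega$ with rate bound $\tau^*$. If $\eps>0$, then
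\[
\limsup_{t\to\infty}\frac{\log\|y(t)\|}t\le c-\frac{e^{-\tau^*L}}{2L}\log\frac1\eps\quad\text{a.s.}
\]
If $\eps=0$, then $y$ vanishes on $[kL,\infty)$ with probability at least $1-(1-e^{-\tau^*L})^k$.
\end{itemize}
\end{theorem}

\subsection{Estimate on one window}

The estimate $\hat a_j$ may be far from the true parameter, since the trajectory need not excite the system. We show that a small residual is enough. Constants $c_T$ may also depend on $T$.

\begin{lemma}\label{lem:window}
Suppose that $\sup_{I_j}|\alpha-a|\le\delta$ for some $a\in\Omega_0$. Let $\bar y$ be the solution in Lemma~\ref{lem:nominal} with parameter $\hat a_j$ and $\bar y(0)=y(jT)$. Then
\[
\|y((j+1)T)\|\le c_1\sup_{[T-2\ell,T]}\|\bar y\|+c_T\Big(\sqrt{r_j(\hat a_j)+\eps}+\delta\Big)\|y(jT)\|,
\]
where $c_1$ does not depend on $T$.
\end{lemma}

\begin{proof}
Shift the window to $[0,T]$, normalize $\|y(0)\|=1$, and write $\hat a=\hat a_j$ and $r=r_j(\hat a)$. By Lemma~\ref{lem:energy} and \eqref{eq:regression}, the quantities $\sup\|y\|$, $\sup\|\bar y\|$, $\|\tr y\|_{L^2}$ and $r$ are at most $c_T$. Introduce the weak norm
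\[
|y|_*=|X|+\sup_{0\le x\le1}\Big|\int_0^x(w,z)\,d\xi\Big| .
\]
Lemma~\ref{lem:kernel} and an integration by parts give, for every $a'\in\Omega_0$,
\begin{equation}\label{eq:weakP}
|\ip{g(a')}y|\le\sup_x|(\mathcal P_{a'}y)(x)|\le c\,|y|_* .
\end{equation}

\emph{Step 1: comparison in the weak norm.} In this step all coefficients and gains are those of $\hat a$. Write $Y-\Phi\hat a=(b,b_0,b_1)$ and
\[
b_2=b_1+\ip{\hat g-g}{y(t)}+\ip{\hat h-h}{y(0)} .
\]
Then $\|(b,b_0,b_2)\|_{L^2(0,T;\mathcal E)}\le c_T(r+\eps)$. By \eqref{eq:U},
\begin{equation}\label{eq:z1}
z(1,t)=\ip{g(\hat a)}{y(t)}+\ip{h(\hat a,t)}{y(0)}+b_2(t).
\end{equation}
So the difference $e=y-\bar y$ vanishes at $t=0$ and satisfies
\begin{equation}\label{eq:e}
\dot e=\mathfrak a(\hat a;e,\cdot)+b,\qquad e_w(0,t)=Qe_z(0,t)+Ce_X+b_0,\qquad e_z(1,t)=\ip ge+b_2 .
\end{equation}

Let $S(t)$ be the semigroup of the frozen closed loop with parameter $\hat a$ and $h=0$. It is uniformly bounded by Lemma~\ref{lem:nominal}. Its generator $\mathcal A$ has domain $\{y\in V:w(0)=Qz(0)+CX,\ z(1)=\ip gy\}$. Integration by parts gives
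\begin{gather*}
D(\mathcal A^*)=\big\{\phi\in V:\ \phi_w(1)=0,\ \ \mu\phi_z(0)=B^\top\phi_X+Q^\top\Lambda\phi_w(0)\big\},\\
\mathcal A^*\phi=\big(A^\top\phi_X+C^\top\Lambda\phi_w(0),\ (\Lambda\phi_w',-\mu\phi_z')+\Sigma^\top(\phi_w,\phi_z)\big)+\mu\phi_z(1)\,g .
\end{gather*}
Since $\phi_z(1)^2\le\|\phi_z\|^2+2\|\phi_z\|\|\phi_z'\|$, the graph norm of $\mathcal A^*$ is equivalent to the norm of $V$, uniformly in $\hat a$. For $\phi\in D(\mathcal A^*)$, the boundary conditions in \eqref{eq:e} give
\[
\mathfrak a(\hat a;e,\phi)=\ip{\mathcal A^*\phi}e+\phi_w(0)\cdot\Lambda b_0+\mu\phi_z(1)b_2 .
\]
Fix $t\le T$ and such a $\phi$, and put $\psi(s)=S(t-s)^*\phi$. Then $\psi\in C^1([0,t];H)\cap C([0,t];D(\mathcal A^*))$ and $\|\psi(s)\|_V\le c\|\phi\|_V$. Also $e\in C([0,t];H)\cap H^1(0,t;V')$. The product rule therefore yields
\[
\ip\phi{e(t)}=\int_0^t\big(\ip b\psi_{V',V}+\psi_w(0,s)\cdot\Lambda b_0+\mu\psi_z(1,s)b_2\big)\,ds ,
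\]
and hence $|\ip\phi{e(t)}|\le c_T(r+\eps)\|\phi\|_V$.

To bound $|e|_*$ it suffices to bound $\ip\chi e$ for two kinds of $\chi\in H$: a coordinate vector of $\R^q$, or the indicator of an interval $[0,x_0]$ in one PDE component. Let $0<s\le1$. In the first case take $\phi_X=\chi_X$, $\phi_w=0$ and $\phi_z=\mu^{-1}B^\top\chi_X(1-x/s)_+$. In the second, replace the indicator by $\min\{1,\operatorname{dist}(x,\R\setminus[0,x_0])/s\}$. In both cases
\[
\phi\in D(\mathcal A^*),\qquad\|\phi-\chi\|\le c\sqrt s,\qquad\|\phi\|_V\le c/\sqrt s .
\]
Thus $|e(t)|_*\le c_T(\sqrt s+(r+\eps)/\sqrt s)$. Optimizing in $s$, and using $r+\eps\le c_T$, we get
\begin{equation}\label{eq:m}
m:=\sup_{[T-2\ell,T]}|y|_*\le c\sup_{[T-2\ell,T]}\|\bar y\|+c_T\sqrt{r+\eps}.
\end{equation}

\emph{Step 2: recovery of the $L^2$ norm.} Now use the transformation at the point $a$, which the controller does not know: let $\rho=z-\mathcal P_ay$. The source $f$ in Lemma~\ref{lem:target} has $L^2$ norm at most $c_T\delta$. For $t\ge T-2\ell>1$, identity \eqref{eq:z1} gives
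\[
\rho(1,t)=\ip{g(\hat a)-g(a)}{y(t)}+b_2(t).
\]
Put $m'=m+c_T(r+\eps+\delta)$. By \eqref{eq:weakP}, $\|\rho(1,\cdot)\|_{L^2(T-2\ell,T)}\le cm'$. Lemma~\ref{lem:flush}, applied to $\rho(1-x,t)$ on subintervals of $[T-2\ell,T]$ of length $\ell$, gives
\[
\sup_{[T-\ell,T]}\|\rho\|+\|\rho(0,\cdot)\|_{L^2(T-\ell,T)}\le cm' .
\]
Recall that $z=\rho+\mathcal P_ay$ and $w(0,t)=Q(t)(\rho(0,t)+F(a)X)+C(t)X$. By \eqref{eq:weakP} and $|X|\le m$,
\[
\sup_{[T-\ell,T]}\|z\|+\|w(0,\cdot)\|_{L^2(T-\ell,T)}\le cm' .
\]
Finally, Lemma~\ref{lem:flush} applied to $w$, with source $\Sigma^{+-}(t)z$, gives $\|w(T)\|\le cm'$. So $\|y(T)\|\le cm'$ with $c$ independent of $T$, and \eqref{eq:m} completes the proof.
\end{proof}

\subsection{Estimate on one block}

The next lemma is a robust version of the dimension count in \cite{KKK}. Its proof uses the determinant potential familiar from linear bandits \cite{APS}.

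\begin{lemma}\label{lem:count}
There are $c,\delta_1>0$, depending also on $T$ and $J$, with the following property. If $a\in\Omega_0$, $0<\delta\le\delta_1$ and $|\alpha-a|\le\delta$ on a block, then $r_j(\hat a_j)\le c\sqrt\delta$ for all but at most $2d$ windows of that block.
\end{lemma}

\begin{proof}
Number the windows $0,\dots,J-1$. Define $\Psi_j:\R^d\to L^2(I_j;\mathcal E)$ by $\Psi_jv=\Phi v/\|y(jT)\|$, with $\Psi_j=0$ if $y(jT)=0$. By \eqref{eq:regression} and Lemma~\ref{lem:energy}, $\|\Psi_j\|\le c$ and $r_j(a)\le c\delta$. Put
\[
v_j=\hat a_j-a,\qquad G_j=\delta^2\mathrm{Id}+\sum_{i<j}\Psi_i^*\Psi_i .
\]
We have $\|\Psi_iv_j\|\le r_i(\hat a_j)+r_i(a)$. The minimality in \eqref{eq:LS} then gives
\[
v_j^\top G_jv_j\le\delta^2(\operatorname{diam}\Omega)^2+4\sum_{i<j}r_i(a)^2\le c\delta^2 .
\]
Call $j$ bad if $\|\Psi_jv_j\|^2>\delta$. All eigenvalues of $G_j^{-1/2}G_{j+1}G_j^{-1/2}$ are at least $1$. If $j$ is bad, one of them is at least $1/(c\delta)$. If there are $2d+1$ bad indices, it follows that
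\[
(c\delta)^{-(2d+1)}\le\frac{\det G_J}{\det G_0}\le\Big(\frac c{\delta^2}\Big)^d,
\]
which is false for small $\delta$. If $j$ is not bad, then $r_j(\hat a_j)\le r_j(a)+\sqrt\delta\le c\sqrt\delta$.
\end{proof}

Write $y_k=y(kL)$ and $\Delta_k=\Delta([kL,(k+1)L])$.

\begin{lemma}\label{lem:block}
One can choose $T$, $J$ and $\omega,\delta_0,c_2>0$, depending only on the design data, so that for every path of $\alpha$ and every $k$:
\begin{itemize}
\item[(a)] $\|y(t)\|\le e^{\omega L}\|y_k\|$ for $kL\le t\le(k+1)L$;
\item[(b)] $\|y_{k+1}\|\le\frac12\|y_k\|$ if $\Delta_k\le\delta_0$ and $\eps\le\delta_0$;
\item[(c)] under \textup{(C)} and \eqref{eq:h}, $\ \|y_{k+1}\|\le c_2\big(\Delta_k^{1/4}+\eps^{1/2}\big)\|y_k\|+c_2|X_u(kL)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $T\ge4\ell+1$ with $c_1c_0e^{-\eta(T-2\ell)}\le1/4$. By Lemma~\ref{lem:energy} there is $\Gamma\ge2$ with $\sup_{I_j}\|y\|\le\Gamma\|y(jT)\|$ on every window. This gives (a), with $\omega=T^{-1}\log\Gamma$. Choose $J\ge2d+1$ with $\Gamma^{2d}2^{-(J-2d)}\le1/2$.

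Let $\Delta_k\le\delta\le\min\{1,\delta_1\}$ with $\delta>0$. By Lemmas~\ref{lem:window} and~\ref{lem:count}, at least $J-2d$ windows of the block satisfy
\begin{equation}\label{eq:good}
\|y((j+1)T)\|\le c_1\sup_{[T-2\ell,T]}\|\bar y\|+c\,(\delta^{1/4}+\eps^{1/2})\|y(jT)\| .
\end{equation}
By Lemma~\ref{lem:nominal}, the first term is at most $\frac14\|y(jT)\|$. So for $\delta$ and $\eps$ small, each of these windows halves the norm. Each remaining window multiplies it by at most $\Gamma$. This proves (b).

In case (c) we have $T-2\ell\ge2\ell+1$ and $\dot X_u=A_uX_u$. So the first term in \eqref{eq:good} is at most $c|X_u(kL)|$. Use \eqref{eq:good} on one window and the factor $\Gamma$ on the others, and let $\delta\downarrow\Delta_k$. This proves (c) for $\Delta_k<\min\{1,\delta_1\}$. For larger $\Delta_k$ it follows from (a) after increasing $c_2$.
\end{proof}

\subsection{Proofs of the main results}

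The optimal points for two consecutive closed unit intervals differ by at most the sum of the two values of $\Delta$, because the intervals share an endpoint. Hence
\begin{equation}\label{eq:chain}
\Delta_k\le2\sum_{i=0}^{L-1}\Delta([kL+i,kL+i+1]).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Fix $k\ge0$ and $m\ge1$. Let $\iota$ be the largest $j\in\{1,\dots,m\}$ with $\Delta_{k+j-1}>\delta_0$, and $\iota=0$ if there is none. By Lemma~\ref{lem:block}(a),(b),
\[
\|y_{k+m}\|\le e^{\omega L\iota}\,2^{-(m-\iota)}\|y_k\| .
\]
For $j\ge1$, Markov's inequality, \eqref{eq:chain} and \eqref{eq:hyp} give
\[
\Prob(\iota=j\mid\F_{kL})\le\frac{2L}{\delta_0}\big(\delta^*+Me^{-\kappa(j-1)L}\big).
\]
Therefore $\E[\|y_{k+m}\|^p\mid\F_{kL}]\le\theta\|y_k\|^p$, where
\[
\theta=2^{-pm}+\frac{2L}{\delta_0}\sum_{j=1}^m2^{-p(m-j)}\Big(\delta^*e^{p\omega Lj}+Me^{\kappa L}e^{-(\kappa-p\omega)Lj}\Big).
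\]
Since $\kappa>p\omega$, the part of $\theta$ without $\delta^*$ tends to $0$ as $m\to\infty$. Fix $m$ so that this part is at most $1/4$, and then $\delta^*$ so that $\theta\le1/2$. Then $\E\|y_{im}\|^p\le2^{-i}\|y(0)\|^p$ for all $i$. Lemma~\ref{lem:block}(a) covers the intermediate times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
(a) Put $a(t)=a_i$ when the chain is in mode $i$. Then
\[
\Delta([t,t+1])\le\sup_{[t,t+1]}|\alpha-a|+\operatorname{Var}_{[t,t+1]}a .
\]
The first term is at most $\delta^*$. So is the conditional expectation of the second, because the expected jump size of $a$ per unit time is $\sum_j\tau_{ij}|a_j-a_i|$. Thus \eqref{eq:hyp} holds with $M=0$ and $\delta=2\delta^*$. We halve the constant $\delta^*$ of Theorem~\ref{thm:moment} once and for all, which proves (a).

(b) Summing over the jump times $u\in(t,t+1]$, we have
\[
\Delta([t,t+1])\le|\alpha(t+1)-\alpha_0|+\sum_u|\alpha(u-)-\alpha_0| .
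\]
Jumps occur at rate at most $\tau^*$, so $\E\,\Delta([t,t+1])\le(1+\tau^*)\sup_u\E|\alpha(u)-\alpha_0|\le\delta^*$. The conditional expectation of $\Delta([t,t+1])$ given $\F_t$ is a function of the mode at time $t$, with values in $[0,\operatorname{diam}\Omega]$. By the mixing hypothesis, conditioning on $\F_s$ changes its mean by at most $M_0\operatorname{diam}\Omega\,e^{-\kappa(t-s)}$. This is \eqref{eq:hyp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Let $\chi_k=1$ if the chain does not jump in $(kL,(k+1)L]$, and $\chi_k=0$ otherwise. Then
\[
\Prob(\chi_k=1\mid\F_{kL})\ge\pi_0:=e^{-\tau^*L}.
\]
Since $\Omega_0=\Omega$, we have $\Delta_k=0$ when $\chi_k=1$. Also $\Delta_k\le\operatorname{diam}\Omega$ always. So Lemma~\ref{lem:block}(c) gives a constant $c_3\ge2$, depending only on the design data, with
\begin{equation}\label{eq:rec}
\|y_{k+1}\|\le c_3\,\eps^{\chi_k/2}\|y_k\|+c_3|X_u(kL)|,
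\end{equation}
where $0^0=1$. Choose $p=p^*\in(0,1]$ with $\theta:=c_3^p(1-\pi_0/2)<1$, and put $\eps^*=2^{-2/p}$. For $\eps\le\eps^*$,
\[
\E[\eps^{p\chi_k/2}\mid\F_{kL}]\le1-\pi_0/2 .
\]
The function $s\mapsto s^p$ is subadditive, so
\[
\E\|y_{k+1}\|^p\le\theta\,\E\|y_k\|^p+c_3^p\,|e^{A_ukL}X_u(0)|^p .
\]
As $A_u$ is Hurwitz, this and Lemma~\ref{lem:block}(a) give the moment bound. For each $\zeta'<\zeta$, the probabilities $\Prob(\|y_k\|^p>e^{-\zeta'kL})$ are then summable. The Borel--Cantelli lemma and Lemma~\ref{lem:block}(a) give the almost sure bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Now (C) holds and $X_u$ is absent. In case (a), \eqref{eq:chain} gives $\E[\Delta_k\mid\F_{kL}]\le2L\delta$. By Lemma~\ref{lem:block}(c) and Jensen's inequality,
\[
\E[\|y_{k+1}\|^2\mid\F_{kL}]\le2c_2^2\big(\sqrt{2L\delta}+\eps\big)\|y_k\|^2\le c\sqrt{\delta+\eps}\,\|y_k\|^2 .
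\]
Iterating proves (a).

In case (b), the strong law for bounded martingale differences gives $\liminf_k\frac1k\sum_{i<k}\chi_i\ge\pi_0$ almost surely. Taking logarithms in \eqref{eq:rec} proves the bound for $\eps>0$. If $\eps=0$, then \eqref{eq:rec} shows that $y_{i+1}=0$ as soon as $\chi_i=1$. The probability that $\chi_0=\dots=\chi_{k-1}=0$ is at most $(1-\pi_0)^k$.
\end{proof}

\section{An obstruction to mean-square stabilization}\label{sec:no}

The following example belongs to the class studied in \cite{LBW}. Take $n=3$, $q=2$, $\beta\ge0$ and
\[
\Lambda=\mathrm{Id},\qquad\mu=1,\qquad A=\begin{pmatrix}\beta&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix}.
\]
The pair $(A,B)$ is controllable. All other coefficients vanish, except $\sigma(t)\in\{0,1,2\}$. Given $\tau,\vartheta\in(0,1]$, let $\sigma$ be the homogeneous irreducible chain with $\sigma(0)=0$ and rates
\[
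\tau_{01}=\tau_{02}=\tau\vartheta/3,\qquad\tau_{10}=\tau_{12}=\tau_{20}=\tau_{21}=\tau/3 .
\]
Let $\alpha_0$ be the mode $\sigma=0$. The initial state is $X(0)=(1,0)$, $w=0$, $z=0$.

A control is \emph{causal} if $U(t)$ is a measurable function of $t$ and of the path $\sigma|_{[0,t]}$, and $U\in L^2_{\rm loc}$ almost surely. This includes nonlinear feedbacks that observe both the state and the mode. The result is in the spirit of the uncertainty threshold principle \cite{AKG}.

\begin{theorem}\label{thm:no}
In this example $\E|\alpha(t)-\alpha_0|\le4\vartheta$ for all $t\ge0$. For every $p>0$ there is $c=c(p,\tau)>0$ such that every causal control satisfies
\[
\E|X(t)|^p\ge c\,\vartheta\exp\Big[\Big(p\beta-4\log\frac{21\cdot9^p}\tau\Big)t\Big]\qquad(t\ge1).
\]
In particular, for $\beta=16$ and $\tau=1$ one has $\E|X(t)|^2\ge c\,\vartheta e^{2t}$, however small $\vartheta$ is.
\end{theorem}

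\begin{proof}
The function $m(t)=\Prob(\sigma(t)\ne0)$ solves $m'=\frac\tau3(2\vartheta(1-m)-m)$ with $m(0)=0$. So $m\le2\vartheta$ and $\E\sigma(t)\le4\vartheta$.

Solving along characteristics gives, for $t\ge1$,
\begin{equation}\label{eq:X1}
e^{-\beta t}X_1(t)=1+\int_0^{t-1}e^{-\beta(s+1)}U(s)\exp\Big(\int_s^{s+1}\sigma\Big)\,ds .
\end{equation}
Realize the chain with a Poisson clock of rate $\tau$, ringing at times $s_1<s_2<\cdots$, and put $s_0=0$. At a ring, mode $0$ moves to each of $1,2$ with probability $\vartheta/3$, while modes $1,2$ are resampled uniformly from $\{0,1,2\}$. Let $m_i$ be the mode on $[s_i,s_{i+1})$, and let $l_i=s_{i+1}-s_i$.

Fix $t\ge1$ and let $k=\lceil4t\rceil$. The event that $l_0,\dots,l_k\in[\frac14,\frac12]$ has probability at least $(\tau e^{-1/2}/4)^{k+1}\ge(\tau/7)^{k+1}$. Fix clock times in this event. Then $s_{k+1}>t$, so $X_1(t)$ is a function of the word $\mathbf m=(m_1,\dots,m_k)$. Each word in $\{1,2\}^k$ has conditional probability $\vartheta3^{-k}$.

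Define signed weights
\[
\nu_i(1)=\frac{e^{l_i}}{e^{l_i}-1},\qquad\nu_i(2)=-\frac1{e^{l_i}-1},\qquad\nu(\mathbf m)=\prod_{i=1}^k\nu_i(m_i).
\]
They satisfy
\[
\sum_{j=1}^2\nu_i(j)=1,\qquad\sum_{j=1}^2\nu_i(j)e^{jl_i}=0,\qquad\sum_{j=1}^2|\nu_i(j)|=\coth\frac{l_i}2\le\coth\frac18<9 .
\]
For $s\in[0,t-1]$, let $s_i$ be the first ring after $s$. Then $1\le i\le k$ and $[s_i,s_{i+1}]\subset(s,s+1]$. By causality, $U(s)$ does not depend on $m_i$. So the integrand in \eqref{eq:X1} equals $e^{m_il_i}$ times a factor independent of $m_i$, and its sum against $\nu$ vanishes. Hence
\[
\sum_{\mathbf m\in\{1,2\}^k}\nu(\mathbf m)\,X_1(t;\mathbf m)=e^{\beta t}.
\]
Some word therefore has $|X_1(t;\mathbf m)|\ge9^{-k}e^{\beta t}$. Averaging over the clock times gives
\[
\E|X_1(t)|^p\ge(\tau/7)^{k+1}\,\vartheta\,3^{-k}\,9^{-pk}\,e^{p\beta t}.
\]
The general bound follows because $k\le4t+1$. The last claim follows from $4\log1701<30$.
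\end{proof}

\begin{remark}
With $\beta=16$ and $\tau=1$, the modes and the rate bound are fixed, and \eqref{eq:old} holds once $4\vartheta\le\delta^*$. So \cite[Theorem 5.1]{LBW} fails if $\delta^*$ depends only on these data and on $\alpha_0$, and no other controller repairs it. If $\delta^*$ may depend on the chain itself, it can be chosen so that the hypothesis is never met. The proof in \cite{LBW} treats the expectation of the product of the mismatch and the Lyapunov functional as a product of expectations, although the two are correlated. Our example uses the ODE, and we make no claim about the ODE-free systems of \cite{APK,ZAY1,ZAY2}.
\end{remark}

\begin{remark}
The example also shows the limits of Section~\ref{sec:stability}.
\begin{itemize}
\item Theorem~\ref{thm:as} applies to it. For any given $p>0$, however, the $p$-th moment cannot be stabilized when $\beta$ is large. So $p^*$ cannot be replaced by an exponent independent of the system.
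\item At each ring, every mode moves to $0$ with probability at least $1/3$. So the chain mixes with $M_0=2$ and $\kappa=\tau/3$, uniformly in $\vartheta$. A lower bound on $\kappa$ is therefore needed in Theorem~\ref{thm:moment} and Corollary~\ref{cor:markov}(b).
\item With $\Omega_0=\Omega$, condition \eqref{eq:hyp} holds with $M=0$ and $\delta=2\tau$. No causal control has a mean-square decay rate above $4\log(3402/\delta)$. So the order $\log(1/\delta)$ in Theorem~\ref{thm:rates}(a) is optimal.
\end{itemize}
\end{remark}

\section{Conclusions and open problems}\label{sec:conclusions}

Evaluating the neural operator at least-squares estimates removes the need for a nominal model. For accurate enough gains, small conditional mean oscillation gives mean-square stability under (S), and every Markov chain with bounded rates is stabilized almost surely under (C). Closeness to a nominal value in expectation is neither necessary nor sufficient for mean-square stabilizability.

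Our constants are not optimized, and the block length grows with the number of parameters. We do not know the best constant in front of $\log(1/\delta)$, nor the exact mixing threshold in Corollary~\ref{cor:markov}(b). The identifier uses the exact state trajectory, including its weak time derivative. Measurement noise, input delays and boundary-only measurements remain to be treated.

\appendix
\section{Derivation of the target system}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
The boundary relations follow from $\gamma(0)=F(a)$ and the definition of $g$. Differentiate \eqref{eq:transf} in $t$ and $x$. For the time derivative of the integrals, use the weak form of the PDEs on $(0,x)$ with the $C^1$ test functions $K(x,\cdot)$ and $N(x,\cdot)$, and substitute $w(0,t)=Qz(0,t)+CX$. The terms $\mu z_x$ and $\mu N(x,x)z$ cancel in $f=\rho_t-\mu\rho_x-\sigma\rho$, and there remains
\begin{align*}
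f={}&\big[\Sigma^{-+}+K(x,x)(\Lambda+\mu)\big]w(x,t)+\big[\mu N(x,0)-K(x,0)\Lambda Q-\gamma B\big]z(0,t)\\
&+\big[\mu\gamma'-\gamma(A-\sigma)-K(x,0)\Lambda C\big]X+\int_0^x\big[\mu(N_x+N_\xi)-K\Sigma^{+-}\big]z\,d\xi\\
&+\int_0^x\big[\mu K_x-K_\xi\Lambda-K(\Sigma^{++}-\sigma)-N\Sigma^{-+}\big]w\,d\xi .
\end{align*}
Here the kernels are those of $a$, and the coefficients are those of $\alpha(t)$. Each bracket is a polynomial in $\alpha(t)$ whose coefficients are uniformly bounded, by Lemma~\ref{lem:kernel}. By \eqref{eq:kernel}, it vanishes at $\alpha(t)=a$. Each bracket is therefore bounded by $c\,|\alpha(t)-a|$.
\end{proof}

\end{document}
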